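\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times,hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim*}{Claim}

\title{Listing ideal clutters, and testing idealness from the lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\cC$ be a clutter over $n$ elements, and let $N$ be $n$ plus the total number of its members and minimal covers. We prove that if $\cC$ is ideal, then its members and minimal covers can be listed together from a filter oracle in incremental polynomial time. In particular, the vertices of an integral set covering polyhedron can be enumerated from its constraint matrix in incremental polynomial time. We also prove that, assuming the Exponential Time Hypothesis, no algorithm that is handed both lists can decide in time $N^{o(\log N/(\log\log N)^2)}$ whether $\cC$ is ideal, or whether it has the max-flow min-cut property. The listing algorithm rests on an exchange property of ideal clutters.
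\end{abstract}

\paragraph{Background}
A \emph{clutter} $\cC$ over a finite \emph{ground set} $V$ is a family of pairwise incomparable subsets of $V$, its \emph{members}. A \emph{cover} is a subset of $V$ that meets every member. The minimal covers form the \emph{blocker} $b(\cC)$, and $b(b(\cC))=\cC$~\cite{Edmonds70}. Write $x(C):=\sum_{v\in C}x_v$. We say that $\cC$ is \emph{ideal}~\cite{Cornuejols94} if
$$Q(\cC):=\{x\in\mathbb{R}^V: x\geq\0;\ x(C)\geq 1~\forall C\in\cC\}$$
is integral. The vertices of $Q(\cC)$ are then the incidence vectors of the minimal covers. Lehman proved that the blocker of an ideal clutter is ideal~\cite{Lehman79}. Call a subset of $V$ \emph{positive} if it contains a member, and \emph{negative} otherwise. A \emph{filter oracle} reports in unit time whether a given set is positive.

Testing idealness is co-NP-complete when the members are listed~\cite{Ding08}. With a filter oracle the problem stays in co-NP~\cite{Seymour90}, but Abdi, Cornu\'ejols, Guenin and Tun\c{c}el showed that it requires a number of calls exponential in $|V|$~\cite{Abdi22}. Neither lower bound excludes a running time polynomial in
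$$N:=|V|+|\cC|+|b(\cC)|.$$
Indeed, the blocker is not part of the input in~\cite{Ding08}, and the clutters of~\cite{Abdi22} have exponentially many members. There is a natural way to aim for such a running time: list $\cC$ and $b(\cC)$, and then check that $Q(\cC)$ has no further vertex. Can either step be done in polynomial time?

For arbitrary clutters, the first step is equivalent to the \emph{dualization} problem~\cite{Bioch95,Gurvich99}. Fredman and Khachiyan solved it in time $N^{o(\log N)}$~\cite{Fredman96}. Kobayashi, Kurita and Wasa recently ruled out polynomial time under the Exponential Time Hypothesis (ETH)~\cite{Kobayashi26}. For ideal clutters, the first step includes enumerating the vertices of an integral set covering polyhedron. Here one asks for \emph{incremental polynomial time}: the next output, or the news that there is none, must come in time polynomial in the size of the input and of the output so far. This was achieved for network matrices and their transposes by Boros, Elbassioni, Gurvich and Makino~\cite{Boros09}. Elbassioni and Makino~\cite{Elbassioni17} used Seymour's decomposition to extend it to totally unimodular matrices and their blockers, leaving open the case of all ideal matrices.

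The second step is a special case of \emph{polytope verification}, the problem of deciding whether a list of inequalities and a list of points describe the same polytope~\cite[Problem 3]{Kaibel02}. The NP-hardness of vertex enumeration for unbounded polyhedra~\cite{Khachiyan08} does not apply to it. That result uses exponentially many extreme rays, and $Q(\cC)$ has only $|V|$.

In this note we answer both questions. The first step can be done in incremental polynomial time for every ideal clutter (Theorem~\ref{listing}). The second step cannot be done in polynomial time unless ETH fails (Theorem~\ref{testing}).

We need a few standard facts, all of which can be found in~\cite{Cornuejols01}. For disjoint $I,J\subseteq V$, \emph{deleting} $I$ and \emph{contracting} $J$ gives a \emph{minor} of $\cC$. This is the clutter over $V-(I\cup J)$ in which $X$ is positive iff $X\cup J$ is positive in $\cC$. Minors of ideal clutters are ideal~\cite{Seymour77}. A \emph{delta} is a clutter of the form $\{D\}\cup\{\{f,v\}:v\in D\}$, where $|D|\geq 2$ and $f\notin D$. Deltas are non-ideal.

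For $w\in\mathbb{Z}_+^V$, let $\tau(\cC,w)$ be the minimum weight of a cover, taken to be $\infty$ if $\cC=\{\emptyset\}$. A \emph{$w$-packing} is a list of members, with repetition allowed, in which each element $v$ appears at most $w_v$ times. $\cC$ has the \emph{max-flow min-cut property} if it has a $w$-packing of size $t$ for all $w\in\mathbb{Z}_+^V$ and all integers $0\leq t\leq\tau(\cC,w)$. Such a clutter is ideal. Throughout, $[i]:=\{1,\ldots,i\}$, and $X+e$ and $X-f$ stand for $X\cup\{e\}$ and $X-\{f\}$.

\paragraph{The first result}
Idealness enters the algorithm only through the following exchange property.

\begin{lemma}\label{exchange}
Let $\cC$ be an ideal clutter over $V$, and let $Y\subseteq V$. Take nonempty sets $F\subseteq Y$ and $E\subseteq V-Y$ such that $Y-f$ is negative for all $f\in F$, and $Y+e$ is positive for all $e\in E$. Let $G$ be the bipartite graph in which $e\in E$ and $f\in F$ are adjacent iff $Y+e-f$ is positive, and let $G(v)$ denote the set of neighbours of $v$. Then at least one of the following holds:
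\begin{enumerate}[(a)]
\item $G(e)\cap G(e')=\emptyset$ for some $e,e'\in E$, possibly equal;
\item $G(f)\cup G(f')=E$ for some $f,f'\in F$, possibly equal.
\end{enumerate}
\end{lemma}
\begin{proof}
A set is positive in $b(\cC)$ iff its complement is negative in $\cC$. Replacing $(\cC,Y,F,E)$ by $(b(\cC),V-Y,E,F)$ therefore preserves the hypotheses, turns $G$ into its bipartite complement, and interchanges (a) and (b). So we may assume that $Y$ is positive. After contracting $Y-F$ and deleting $V-(Y\cup E)$, we may also assume that $Y=F$ and $V=E\cup F$. Then $F$ is a member. Suppose that (a) and (b) both fail.

\begin{claim*}
For every $f\in F$, the set $B_f:=G(f)+f$ is a cover.
\end{claim*}

Otherwise there exist $f\in F$ and $Z\subseteq E-G(f)$ such that $(F-f)\cup Z$ is positive. Among all such pairs $(f,Z)$, choose one with $|Z|$ minimum. As $F-f$ is negative and $Z$ avoids $G(f)$, we have $|Z|\geq 2$. Since (a) fails, there is a $g\in F$ such that $Z':=Z\cap G(g)$ has at least two elements. Note that $g\neq f$. Delete $E-Z$ and contract $(F-f-g)\cup(Z-Z')$. The resulting minor has ground set $Z'+f+g$, and in it:
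\begin{itemize}
\item $\{f\}$ is negative, for otherwise $(g,Z-Z')$ would contradict our choice of $(f,Z)$;
\item $\{f,g\}$ is positive, and so is $\{f,e\}$ for every $e\in Z'$, because $e\in G(g)$;
\item $Z'+g$ is positive, while $Z'+g-e$ is negative for every $e\in Z'$, by the minimality of $Z$.
\end{itemize}
By the last item, the minor has a member $D$ with $Z'\subseteq D\subseteq Z'+g$. By the first two, the other members contained in $D+f$ are precisely the pairs $\{f,v\}$, $v\in D$. Deleting $g$ if $g\notin D$, we obtain a delta minor of $\cC$. This contradiction proves the claim.

\medskip

For $\theta\geq 0$, define $x^\theta\in\mathbb{R}^V$ by
$$x^\theta_e:=\theta\quad(e\in E),\qquad x^\theta_f:=1-\theta\,|G(f)|\quad(f\in F).$$
Then $x^\theta(B_f)=1$ for all $f\in F$. Every cover $B$ meets $F$. If $B\cap F=\{f\}$, then $B\supseteq B_f$, because $B$ meets $F+e-f$ for each $e\in G(f)$. In this case $x^\theta(B)\geq 1$ for all $\theta\geq 0$. If $|B\cap F|\geq 2$, then $x^0(B)\geq 2$. Hence $x^\theta\in Q(b(\cC))$ for all small $\theta>0$.

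Since (a) fails, every $e\in E$ has a neighbour. Thus the sets $B_f$ have union $V$, and $x^\theta$ has a negative entry for large $\theta$. Fix the largest $\theta$ such that $x:=x^\theta$ belongs to $Q(b(\cC))$. As $b(\cC)$ is ideal, $x$ is greater than or equal to a convex combination, with positive coefficients, of incidence vectors of members of $\cC$. Each $B_f$ is a cover with $x(B_f)=1$. It follows that every member $C$ in the combination meets every $B_f$ exactly once, and that $x$ is equal to the combination.

Since (a) fails, any two elements of $E$ lie in a common $B_f$. So $|C\cap E|\leq 1$ for each such $C$, and if $e\in C\cap E$, then $C$ must be $C_e:=(F-G(e))+e$. As $x_e>0$ for all $e\in E$, every $C_e$ occurs in the combination. Since (b) fails, any $f,f'\in F$, equal or not, lie in a common $C_e$. Consequently $x_f>0$ for all $f\in F$, and $x(B)>1$ for every cover $B$ with $|B\cap F|\geq 2$. But then $\theta$ can be increased, a contradiction.
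\end{proof}

The lemma lets us assemble a new member or minimal cover from just two known members and two known covers.

\begin{theorem}\label{listing}
There is an algorithm with the following specification. It is given a filter oracle for an ideal clutter $\cC$ over $n\geq 1$ elements, and subfamilies $\cA\subseteq\cC$ and $\cB\subseteq b(\cC)$. It returns a member of $\cC-\cA$ or of $b(\cC)-\cB$, or reports correctly that there is none. It makes at most $n+1$ oracle calls and runs in time $O(n^2M^5)$, where $M:=|\cA|+|\cB|+1$.

In particular, $\cC$ and $b(\cC)$ can be listed together in incremental polynomial time, and in total time $O(n^2N^6)$.
\end{theorem}
\begin{proof}
Let $V=[n]$. Call $X\subseteq V$ \emph{undecided} if it contains no member of $\cA$ and meets every member of $\cB$. As in~\cite{Bioch95,Gurvich99}, it is enough to find an undecided set whenever one exists. Indeed, the members of $\cC-\cA$ and the complements of the members of $b(\cC)-\cB$ are undecided. Conversely, let $X$ be undecided. If $X$ is positive, shrink it greedily to a member of $\cC$, which cannot be in $\cA$. If $X$ is negative, grow it greedily to a maximal negative set, whose complement is a minimal cover not in $\cB$. This takes at most $n+1$ calls.

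\begin{claim*}
If there is an undecided set, then there is one of the form
\begin{equation}\label{candidate}
\big((A\cup A')\cap[i-1]\big)\ \cup\ I\ \cup\ \big(\{i+1,\ldots,n\}-(B\cup B')\big),
\end{equation}
where $i\in[n]$, $I\subseteq\{i\}$, $A,A'\in\cA\cup\{\emptyset\}$ and $B,B'\in\cB\cup\{\emptyset\}$.
\end{claim*}

Let $Y$ be the undecided set whose incidence vector is lexicographically smallest. For $i=0,1,\ldots,n$, let $F_i:=Y\cap[i]$, let $Y_i$ be an inclusionwise maximal undecided set subject to $Y_i\cap[i]=F_i$, and let $E_i:=\{i+1,\ldots,n\}-Y_i$. We show that for each $i$, at least one of the following holds:
\begin{enumerate}
\item[(a$_i$)] $F_i=(A\cup A')\cap[i]$ for some $A,A'\in\cA\cup\{\emptyset\}$;
\item[(b$_i$)] $E_i=(B\cup B')-[i]$ for some $B,B'\in\cB\cup\{\emptyset\}$.
\end{enumerate}
This is clear if $F_i$ or $E_i$ is empty, so assume that neither is.

For $f\in F_i$, the set $Y_i-f$ precedes $Y$ lexicographically, so it is not undecided. It contains no member of $\cA$, so it is disjoint from some $B_f\in\cB$. Thus $Y_i-f$ is negative, and $B_f-[i]\subseteq E_i$. For $e\in E_i$, the set $Y_i+e$ is not undecided, by the maximality of $Y_i$. It meets every member of $\cB$, so it contains some $A_e\in\cA$. Thus $Y_i+e$ is positive, and $A_e\cap[i]\subseteq F_i$.

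We may now apply Lemma~\ref{exchange} to $Y_i,F_i,E_i$. If $e$ and $f$ are adjacent in $G$, then $B_f$ meets $Y_i+e-f$, so $e\in B_f$. If they are not adjacent, then $A_e\not\subseteq Y_i+e-f$, so $f\in A_e$. Hence outcome (a) of the lemma gives $F_i\subseteq A_e\cup A_{e'}$, and therefore (a$_i$). Outcome (b) gives $E_i\subseteq B_f\cup B_{f'}$, and therefore (b$_i$).

Both (a$_0$) and (b$_n$) hold. Let $i\geq 1$ be the smallest index for which (b$_i$) holds. Then (a$_{i-1}$) holds too. As $Y_i\cap[i-1]=F_{i-1}$, the set $Y_i$ has the form~\eqref{candidate}. This proves the claim.

\medskip

There are at most $2nM^4$ sets of the form~\eqref{candidate}. For each of them we check in time $O(nM)$, without the oracle, whether it is undecided.
\end{proof}

The running time has to depend on both lists. A clutter of $d\geq 2$ disjoint pairs is ideal, and it stays ideal when one of its $2^d$ transversals is added as a member. (The result is the blocker of the cuboid of a hypercube minus a point; see~\cite{Abdi22}.) The addition changes the answer to a single query. So listing the members alone can take $2^d$ calls, although there are at most $d+1$ of them. This example goes back to Angluin~\cite{Angluin88}.

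When the members are given, we can simulate the oracle and take $\cA=\cC$. This settles the problem left open in~\cite{Elbassioni17}.

\begin{theorem}
Given a $0,1$ matrix $A$ for which $\{x\geq\0:Ax\geq\1\}$ is promised to be integral, the vertices of this polyhedron can be enumerated in incremental polynomial time.\qed
\end{theorem}

\paragraph{The second result}
We now show that, under ETH, the promise of idealness is hard to check even with both lists in hand. Let $k\geq 4$, and read indices in $[k]$ modulo $k$. A \emph{cell} is a pair $(i,j)\in[k]^2$ with $j\notin\{i,i+1\}$. Let $U$ be the set of cells. \emph{Row} $R_i$ consists of the cells with first coordinate $i$, and \emph{column} $K_j$ of those with second coordinate $j$. Thus $R_i$ meets every column except $K_i$ and $K_{i+1}$. Define the following clutter over $U$:
$$\cW_k:=\{K_i+c: i\in[k],\ c\in R_i\}.$$
We believe these to be, up to relabeling, the square minimally non-ideal clutters of Wang~\cite{Wang11}, and we claim no novelty for them. Let us check that $\cW_k$ is non-ideal. A cover that meets every column has at least $k$ cells. A cover that misses $K_i$ contains $R_i$, and needs a further cell to meet the members $K_{i+1}+c$. So every cover has at least $k-1$ cells. Yet $\frac{1}{k-1}\1$ belongs to $Q(\cW_k)$, and its entries sum to $\frac{k(k-2)}{k-1}<k-1$.

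We shall hide a $\cW_k$ minor behind a search problem. A \emph{puzzle of order $k$} consists of a clutter $\cR_i$ over each row $R_i$ and a clutter $\cK_j$ over each column $K_j$, all with the max-flow min-cut property. A \emph{solution} is a set of cells that contains a member of every $\cR_i$ and no member of any $\cK_j$.

Given a puzzle, replace each cell $c$ by four elements $c^1,c^2,c^3,c^4$, and let $V$ be the set of all these elements. In each cell we single out four pairs:
$$\text{type 1: }\{c^1,c^2\},\ \{c^3,c^4\};\qquad\text{type 2: }\{c^2,c^3\};\qquad\text{type 3: }\{c^1,c^4\}.$$
For $X\subseteq V$ and $h\in[3]$, let $X^{(h)}$ be the set of cells in which $X$ contains a pair of type at most $h$. The \emph{clutter of the puzzle} is the clutter over $V$ whose positive sets are the sets $X$ satisfying both of the following monotone conditions:
\begin{enumerate}
\item[(R)] for every $i$, either $X^{(2)}$ meets $R_i$ or $X^{(3)}$ contains a member of $\cR_i$;
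\item[(K)] for some $j$, we have $K_j\subseteq X^{(2)}$, and either $X^{(2)}$ meets $R_j$ or $X^{(1)}$ contains a member of $\cK_j$.
\end{enumerate}

\begin{lemma}\label{size}
Let $\cC$ be the clutter of a puzzle of order $k$. Then $\cC$ and $b(\cC)$ can be listed in time $2^{O(k\log k)}$.
\end{lemma}
\begin{proof}
Let $X$ be positive, and let $j$ be as in (K). Column $K_j$ meets every row other than $R_{j-1}$ and $R_j$. So $X$ stays positive when restricted to the cells of $K_j\cup R_{j-1}\cup R_j$.

Let $B$ be a cover, so that $X:=V-B$ is negative. If (R) fails at $i$, then the restriction of $B$ to the cells of $R_i$ is a cover. If $X^{(2)}$ contains no column, then the restriction of $B$ to one suitable cell from each column is a cover. In the remaining case, (K) fails and $K_i\subseteq X^{(2)}$ for some $i$. Then $X^{(2)}$ misses $R_i$, and $X^{(1)}$ contains no member of $\cK_i$. Moreover $K_{i+1}\not\subseteq X^{(2)}$, because $K_i$ meets $R_{i+1}$. These three facts alone make (K) fail, so the restriction of $B$ to the cells of $R_i\cup K_i\cup K_{i+1}$ is a cover.

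Hence every member and every minimal cover lies in one of at most $k^k+2k$ known sets of at most $12k$ elements each. We examine all their subsets. Whether a set is a member, or a minimal cover, can be decided from (R) and (K) in time $2^{O(k)}$.
\end{proof}

\begin{lemma}\label{dichotomy}
Let $\cC$ be the clutter of a puzzle of order $k$. If the puzzle has a solution, then $\cC$ has a $\cW_k$ minor. Otherwise $\cC$ has the max-flow min-cut property.
\end{lemma}
\begin{proof}
Let $S$ be a solution. For $c\in S$, contract $c^1,c^4$ and delete $c^3$. For $c\in U-S$, delete $c^1,c^4$ and contract $c^3$. Given $T\subseteq U$, let $X$ consist of the contracted elements together with $\{c^2:c\in T\}$. Then $X^{(2)}=T$ and $X^{(1)}\subseteq S\subseteq X^{(3)}$. So (R) holds, and (K) holds iff $T$ contains a member of $\cW_k$. The minor is therefore a copy of $\cW_k$.

Suppose now that there is no solution. Let $w\in\mathbb{Z}_+^V$, and let $0\leq t\leq\tau(\cC,w)$ be an integer. It suffices to find $t$ positive sets that use each element $v$ at most $w_v$ times.

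Consider a cell $c$ whose elements have weights $w_1,w_2,w_3,w_4$, and let
\begin{align*}
\alpha_c&:=\min\{w_1,w_2\}+\min\{w_3,w_4\},\\
\beta_c&:=\max\{0,\min\{w_2-w_1,\,w_3-w_4\}\},\\
\gamma_c&:=\max\{0,\min\{w_1-w_2,\,w_4-w_3\}\}.
\end{align*}
The key feature of these numbers is that $\beta_c\gamma_c=0$. Within its weights, the cell can supply at the same time $\alpha_c$ pairs of type 1, $\beta_c$ pairs of type 2 and $\gamma_c$ pairs of type 3.

To \emph{block $c$ at level $h$} is to choose elements of $c$ that meet all its pairs of type at most $h$. This can be done with weight $\alpha_c$ at level 1, with weight $\alpha_c+\beta_c$ at level 2, and with weight $\alpha_c+\beta_c+\gamma_c$ at level 3. Level 1 is clear. At level 3 use $\{c^1,c^3\}$ or $\{c^2,c^4\}$, since considering the signs of $w_2-w_1$ and $w_3-w_4$ shows that $\alpha_c+\beta_c+\gamma_c=\min\{w_1+w_3,w_2+w_4\}$. At level 2 use the same set if $\gamma_c=0$, and $\{c^2,c^3\}$ if $\gamma_c>0$.

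For $i\in[k]$, let
$$m_i:=\min_{c\in K_i}(\alpha_c+\beta_c),\quad r_i:=\sum_{c\in R_i}(\alpha_c+\beta_c),\quad p_i:=\tau(\cK_i,\alpha),\quad q_i:=\tau(\cR_i,\gamma).$$
We claim that, for all $i$,
\begin{align}
m_1+\cdots+m_k&\geq t,\label{one}\\
r_i+q_i&\geq t,\label{two}\\
r_i+p_i+m_{i+1}&\geq t.\label{three}
\end{align}
Each left-hand side, when finite, is the weight of a cover of $\cC$. For~\eqref{one}, block a cheapest cell of each column at level 2; the complement violates (K). For~\eqref{two}, block the cells of an optimal cover of $\cR_i$ at level 3, and the other cells of $R_i$ at level 2; the complement violates (R). For~\eqref{three}, block the cells of $R_i$ and a cheapest cell of $K_{i+1}$ at level 2, and the cells of an optimal cover of $\cK_i$ at level 1; the complement violates (K).

Let $\ell_{i+1}:=\max\{0,t-r_i-p_i\}$ for each $i$. By~\eqref{three}, $\ell_j\leq m_j$ for all $j$.

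\begin{claim*}
$\ell_1+\cdots+\ell_k\leq t$.
\end{claim*}

Suppose not, and take any $i$ with $\ell_{i+1}>0$. Row $R_i$ has a cell in every column except $K_i$ and $K_{i+1}$, so $r_i\geq\sum_{j\neq i,i+1}m_j\geq\sum_{j\neq i,i+1}\ell_j$. Therefore
$$0\leq p_i=t-r_i-\ell_{i+1}\leq t-\sum_{j\neq i}\ell_j<\ell_i\leq m_i.$$
In particular $\ell_i>0$. Going around the cycle, we find that every $\ell_j$ is positive. So $r_i<t$ and $p_i<m_i$ for every $i$.

Let $S:=\{c\in U:\gamma_c>0\}$. By~\eqref{two} we have $q_i>0$. Thus $R_i-S$ is not a cover of $\cR_i$, that is, $S$ contains a member of $\cR_i$. As $p_i<m_i$, the clutter $\cK_i$ has a cover whose cells all satisfy $\alpha_c<m_i\leq\alpha_c+\beta_c$. These cells have $\beta_c>0$, and hence $\gamma_c=0$. So $S$ contains no member of $\cK_i$. Thus $S$ is a solution, and this contradiction proves the claim.

\medskip

By the claim and~\eqref{one}, there are integers $t_j$ with $\ell_j\leq t_j\leq m_j$ that sum to $t$. Partition $[t]$ into sets $T_j$ of size $t_j$. We build sets $X_1,\ldots,X_t$ by handing out the pairs supplied by the cells.

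First treat each column $K_j$. Take an $\alpha$-packing of $\cK_j$ of size $\min\{p_j,t_j\}$, and assign its members to distinct indices in $T_j$. Every cell $c\in K_j$ gives each $X_s$, $s\in T_j$, one pair of type at most 2. It gives a pair of type 1 whenever $c$ belongs to the member assigned to $s$. This is possible because at most $\alpha_c$ indices require type 1, and $t_j\leq\alpha_c+\beta_c$. Now $K_j\subseteq X_s^{(2)}$ for all $s\in T_j$, and (K) holds for every index that was assigned a member.

Next treat each row $R_i$. For $s\notin T_i\cup T_{i+1}$, the set $X_s^{(2)}$ already meets $R_i$. The number of pairs of type at most 2 left in the cells of $R_i$ is
$$u_i:=r_i-(t-t_i-t_{i+1})\geq 0.$$
As $t_{i+1}\geq\ell_{i+1}$, we have $u_i\geq t_i-p_i$. So $u_i$ is at least the number of indices in $T_i$ that were not assigned a member. Give these pairs, one each, to the sets $X_s$ with $s\in T_i\cup T_{i+1}$, starting with those indices, until the pairs or the sets run out. Then (K) holds for all $s\in T_i$.

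The number of indices $s$ for which $X_s^{(2)}$ still misses $R_i$ is $\max\{0,t-r_i\}$, which is at most $q_i$ by~\eqref{two}. Assign to them the members of a $\gamma$-packing of $\cR_i$ of that size. Give each such $X_s$ a pair of type 3 from every cell of its member.

After all rows are treated, every $X_s$ satisfies (R) and (K), and no cell has exceeded its supply.
\end{proof}

It remains to encode satisfiability in a small puzzle. We use the following consequence of ETH: no deterministic algorithm decides 3-SAT in time $2^{o(m)}$, where $m$ is the number of clauses~\cite{Impagliazzo01}.

\begin{theorem}\label{testing}
Assume ETH. Then no deterministic algorithm, given the lists $\cC$ and $b(\cC)$, distinguishes clutters with the max-flow min-cut property from non-ideal clutters in time $N^{o(\log N/(\log\log N)^2)}$. In particular, neither idealness nor the max-flow min-cut property can be tested in time polynomial in $N$.
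\end{theorem}
\begin{proof}
Take a 3-SAT formula. At the cost of a constant factor in size, we may assume that each variable occurs at most three times, and that each clause has one, two or three literals, on distinct variables~\cite{Tovey84}. Let $m$ be the total number of variables and clauses. Let $s:=\lceil\sqrt m\,\rceil$ and $k:=10s+8$. We place the occurrences of the variables in distinct cells by a greedy colouring, a familiar device in such reductions (see~\cite{Cygan17}).

Assign the variables one by one to the $s+7$ columns $K_{9s+2},\ldots,K_k$, so that each column gets at most $s$ variables and no two variables of a clause share a column. At each step at most $s$ columns are full and at most six others are forbidden, so this succeeds. Next assign the clauses to the rows $R_1,\ldots,R_{9s}$, so that two clauses with variables in a common column get different rows. Each clause conflicts with at most $3(3s-1)$ others, so this succeeds too. An occurrence of a variable in a clause is placed in the cell where the row of the clause meets the column of the variable. By construction this cell exists, and different occurrences get different cells.

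Let $\cR_i$ consist of the sets formed by one occurrence from each clause assigned to $R_i$; it is $\{\emptyset\}$ if there is no such clause. Let $\cK_j$ consist of the pairs formed by a negated and an unnegated occurrence of one variable assigned to $K_j$. Then $\cR_i$ is the clutter of transversals of a family of disjoint sets, and $\cK_j$ is the edge set of a disjoint union of complete bipartite graphs. Both have the max-flow min-cut property, as one sees by packing greedily. So we have a puzzle of order $k$. A solution contains an occurrence from every clause and no two contradictory occurrences. Hence one exists iff the formula is satisfiable.

Let $\cC$ be the clutter of this puzzle. By Lemma~\ref{dichotomy}, $\cC$ is non-ideal if the formula is satisfiable, and has the max-flow min-cut property otherwise. By Lemma~\ref{size}, we can list $\cC$ and $b(\cC)$ in time $2^{O(\sqrt m\log m)}$. In particular $\log N=O(\sqrt m\log m)$, and so $(\log N/\log\log N)^2=O(m)$. An algorithm as in the statement would thus decide the formula in time $2^{o(m)}$.
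\end{proof}

The same bound follows for polytope verification. The map $x\mapsto x/(1+x(V))$ sends the vertices of $Q(\cC)$ to vertices of the polytope
$$\{z\geq\0: z(V)\leq 1;\ z(C)+z(V)\geq 1~\forall C\in\cC\},$$
and the only other vertices of this polytope are the unit vectors. So $\cC$ is ideal iff the polytope is the convex hull of the unit vectors and the images of the minimal covers.

Let us return to the filter oracle model. Any clutter can be determined with $O(|V|N)$ calls, by finding undecided sets by brute force. So no argument that only counts calls, like the one in~\cite{Abdi22}, can give a lower bound superpolynomial in $N$. However, each call can be answered from the list of members in time $O(N^2)$. Theorem~\ref{testing} therefore gives such a bound on the running time.

\begin{theorem}
Assume ETH. Then no deterministic algorithm, given a clutter via a filter oracle, decides whether it is ideal in time $N^{o(\log N/(\log\log N)^2)}$.\qed
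\end{theorem}

\end{document}
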